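# Geometric Ergodicity of Online Variational Smoothing with Unbounded Potentials, Uniformly in the Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the Markov chain behind online variational learning in state-space models. Chagneux et al. (2026) proved that the exact recursions for the evidence lower bound and its gradient are geometrically ergodic when the variational potentials are bounded above and below and the data are uniformly ergodic. In the Gaussian family, such potentials force the latent states to be independent. We replace boundedness by an exponential moment of order $p>1$ for a Rényi divergence, and we allow unbounded data and scores. We prove geometric ergodicity of both the exact and the Monte Carlo recursions, with constants independent of the number $N$ of samples. The result fails at $p=1$. We deduce that the contrast lower bound exists and is continuously differentiable, bound the Monte Carlo bias, and obtain a guarantee for the learning algorithm in Gaussian families.

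## 1 Introduction

We consider *state-space models* (SSMs), in which observations $(Y_t)$ are emitted by a hidden Markov chain $(X_t)$. Online variational inference fits a model parameter $\theta$ and a variational parameter $\phi$ in one pass through the data. Its objective is the *contrast lower bound* (COLBO), the long-run growth rate of the *evidence lower bound* (ELBO).

Chagneux et al. (2026) compute the ELBO and its gradient through three recursively defined functions. They approximate these by importance sampling, in an algorithm called RMCVI. Their Theorem 4.5 states that the chain formed by the data and the exact functions is geometrically ergodic.

That theorem has three limitations. Its assumptions exclude every Gaussian variational family with dependent states. Its test functions are bounded, and the passage to the COLBO gradient is left heuristic. Finally, it does not cover the Monte Carlo recursions, whose analysis the authors leave as future work. Our contributions are the following.

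- We prove geometric ergodicity with unbounded potentials, data, scores and test functions, **uniformly in $N\in\{1,2,\dots,\infty\}$** (Theorem 4.1). The earlier theorem is a special case.
- We show that the threshold $p>1$ in our integrability condition is sharp (Proposition 4.3).
- We prove that the COLBO exists, is $C^1$, and has the mean field of the exact recursions as its gradient (Theorem 4.4).
- We bound the Monte Carlo error by $C(t^{-1/2}+N^{-\beta})$ under an additional moment condition (Theorem 5.1). For Gaussian families with bounded network outputs, $\beta=1$.
- For Gaussian families, we show that RMCVI with moving parameters reaches points that are stationary up to this bias, on the event that its iterates stay in a compact set (Theorem 6.2).

The proof rests on two facts. After averaging over the samples, a backward trajectory of the algorithm is a Markov chain whose steps are importance resampling steps. Such a step is never further from the proposal, in Rényi divergence, than its target is. The divergence itself is then a Lyapunov function for every $N$.

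## 2 Related work

*Online variational smoothing.* The backward variational family is due to Campbell et al. (2021), and the sampling recursions to Chagneux et al. (2024b, 2026). Chagneux et al. (2024a) bound the smoothing error under strong mixing. Mastrototaro et al. (2025) construct a different COLBO, built on the exact filter, also under strong mixing. The closest result to ours is Theorem 4.5 of Chagneux et al. (2026), and we know of no later strengthening of it.

*Filters and particle methods.* Tadić and Doucet (2005) prove ergodicity of the filter and its derivative. Tadić and Doucet (2021) analyse particle recursive maximum likelihood, and our Theorem 6.2 follows their practice of working where the iterates stay in a compact set. Whiteley (2013) and Jasra (2015) use drift conditions to control the variance of particle methods on non-compact spaces. These works concern the exact posterior and interacting particles.

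*Markov chains in random environments.* Coupling by drift and minorization is classical (Rosenthal, 1995), as is the construction of stationary solutions by backward iteration (Diaconis and Freedman, 1999). Lovas and Rásonyi (2021) and Lovas et al. (2025) obtain rates in unbounded random environments. Here the chain runs against the time direction of its environment, and the drift must be derived for all $N$ at once. For a single homogeneous kernel, our condition implies hyperboundedness, a known route to spectral gaps (Miclo, 2015).

*Importance sampling.* Skare et al. (2003) study the density of a resampled point, and Shin et al. (2026) use convex-order comparisons for it. Agapiou et al. (2017) and Deligiannidis et al. (2024) bound the bias with unbounded weights. Our one-step Lemmas A.1 and B.1 are variants of such results, proved in the form we need. Viewing a sampled recursion as acting on functions on the whole space goes back at least to Rust (1997).

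## 3 Model and background

Let $\mathsf X=\mathbb R^{d_x}$. The model has initial density $\chi$, transition density $m^\theta$ and emission density $g^\theta$. The data come from an SSM that need not belong to this model. The parameter $\vartheta=(\phi,\theta)$ ranges over an open set $\mathcal O$ and is usually omitted.

**The variational distributions.** A deterministic recursion $a_t=\mathcal A^\phi(a_{t-1},Y_t)$ determines a density $q_t$. Given a potential $\psi^\phi>0$, set
$$
q_{0:t}(x_{0:t})=q_t(x_t)\prod_{j=1}^t q_{j-1|j}(x_j,x_{j-1}),\qquad q_{t-1|t}(x,z)=w_t(x,z)\,q_{t-1}(z),
$$
where $w_t(x,z)=\psi(z,x)/q_{t-1}(\psi(\cdot,x))$. We write $\mu(f)$ for $\int f\,d\mu$. The ELBO and the COLBO are
$$
\mathcal L_t=\mathbb E_{q_{0:t}}\Big[\log\frac{p^\theta_{0:t}(X_{0:t},Y_{0:t})}{q_{0:t}(X_{0:t})}\Big],\qquad \ell(\vartheta)=\lim_{t\to\infty}\frac{\mathcal L_t}{t},
$$
where $p^\theta_{0:t}$ is the joint density of the model.

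**The recursions.** Put $\ell_0(x)=\log(\chi(x)g^\theta(x,Y_0))$ and
$$
\ell_t(x,z)=\log\frac{m^\theta(z,x)g^\theta(x,Y_t)}{q_{t-1|t}(x,z)},\qquad \sigma_t(x,z)=\nabla_\phi\log q_{t-1|t}(x,z).
$$
For $N<\infty$, draw $\xi_t^1,\dots,\xi_t^N$ from $q_t$, all draws being independent given the data. Let $q_t^N$ be their empirical measure, and let
$$
Q_t^N(x,\cdot)=\frac{\sum_j\psi(\xi_{t-1}^j,x)\,\delta_{\xi_{t-1}^j}}{\sum_j\psi(\xi_{t-1}^j,x)}.
$$
For $N=\infty$, let $q_t^\infty=q_t$ and $Q_t^\infty(x,dz)=q_{t-1|t}(x,z)\,dz$. Define $H_t=(h_t,u_t,v_t)=\Psi_t(H_{t-1})$ by
$$
\begin{aligned}
h_t(x)&=Q_t^N[h_{t-1}+\ell_t(x,\cdot)](x),\\
u_t(x)&=Q_t^Nu_{t-1}(x)+\operatorname{Cov}_{Q_t^N(x,\cdot)}\big(\sigma_t(x,\cdot),\,h_{t-1}+\ell_t(x,\cdot)\big),\\
v_t(x)&=Q_t^N[v_{t-1}+\nabla_\theta\ell_t(x,\cdot)](x).
\end{aligned}\tag{1}
$$
Starting from $H_0=(\ell_0,0,\nabla_\theta\ell_0)$, the estimator of the ELBO and its gradient is
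$$
\mathsf E_t^N=(\widehat{\mathcal L}_t,\widehat\nabla\mathcal L_t)=\Big(q_t^N(h_t-\log q_t),\ q_t^N(u_t)+\operatorname{Cov}_{q_t^N}(\nabla_\phi\log q_t,\,h_t-\log q_t),\ q_t^N(v_t)\Big).
$$

Scores have mean zero, so for $N=\infty$ these are the exact formulas of Chagneux et al. (2026, Appendix B). For $N<\infty$, evaluating (1) at the points $\xi_t^i$ gives RMCVI with the full weights and the control variates of their Appendix D. The control variates ensure that $\Psi_t(H+c)=\Psi_t(H)+c$ for constant vectors $c$.

## 4 Online variational learning

**Assumptions.** The recursions are driven by a Markov chain $(S_t)$ on a Borel subset $\mathsf S$ of a Euclidean space. The density $q_t$ and its score are functions of $S_t$, while $\ell_t,\sigma_t,\nabla_\theta\ell_t$ are functions of $(S_{t-1},S_t)$. The standard choice is $S_t=(X_t,Y_t,a_t,\dot a_t)$, with $\dot a_t=\nabla_\phi a_t$.

Fix a measurable $W:\mathsf S\to[1,\infty)$, a continuous $V:\mathsf X\to[1,\infty)$, and a measurable metric $d$ with $1\wedge|s-s'|\le d(s,s')\le1$. Write $W_t=W(S_t)$ and $B_t=W_{t-1}+W_t$. The constants $c,c_r,k\ge1$, $\alpha\in(0,1)$ and $p>1$ below do not depend on $\vartheta$. Inequalities between functions of $(S_{t-1},S_t)$ are required for all possible transitions.

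**Assumption A1.** The driving chain has an invariant law $\pi$. When it starts at any $s\in\mathsf S$:

- (i) $\|W_t\|_r\le c_r(1+\alpha^tW(s))$ for every $r\ge1$;
- (ii) it can be coupled with a copy $S^\star$ started from $\pi$ so that $\mathbb E\,d(S_t,S_t^\star)\le c\alpha^tW(s)^k$ for all $t$.

Let $D_t(x)=(p-1)^{-1}\log q_{t-1}(w_t(x,\cdot)^p)\ge0$ be the Rényi divergence of order $p$ of the backward kernel from $q_{t-1}$. Put $K_t=q_t(e^{pD_t})$.

**Assumption A2.**

- (i) $\log K_t\le cB_t^k$.
- (ii) $\log q_t(e^V)\le cW_t^k$, and $D_t(x)+\mathrm{KL}(q_{t-1}\,\|\,Q_t^\infty(x,\cdot))\le c(B_tV(x))^k$.

Condition A2(i) replaces the bounds on the potentials. A2(ii) and the next assumption are growth and regularity conditions.

**Assumption A3.** The densities $q_t$ are positive, and:

- (i) $|\ell_t|+|\sigma_t|+|\nabla_\theta\ell_t|\le c(B_tV(x)V(z))^k$ at every $(x,z)$;
- (ii) for two transitions with $\delta_t=d(S_{t-1},S'_{t-1})\vee d(S_t,S'_t)<1$, the corresponding values of $\log q_{t-1}(z)$, $\ell_t$, $\sigma_t$ and $\nabla_\theta\ell_t$ differ by at most $c\delta_t(B_tB'_tV(x)V(z))^k$.

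For the exact recursions we also allow the following alternative.

**Assumption A3′.** $N=\infty$, the metric $d$ is discrete, and $Q_t^\infty(|\ell_t|^2+|\sigma_t|^2+|\nabla_\theta\ell_t|)(x)\le c(B_tV(x))^k$.

**Geometric ergodicity of the extended chain.** Define
$$
\|H\|_m=\sup_{x,x'}\frac{|H(x)-H(x')|}{(V(x)V(x'))^m}.
$$
Let $\mathsf H$ be the space of Borel functions with $\|H\|_m<\infty$ for some $m$, modulo constants. Its σ-field is generated by the integrals $\int(H(x)-H(x'))\,\nu(dx,dx')$, where $\nu$ is a compactly supported probability measure.

Then $Z_t=(S_t,H_t)$ is a Markov chain on $\mathsf S\times\mathsf H$, with kernel denoted $T_N$. (For measurability of $T_N$, note that the update almost surely depends only on the Lebesgue class of $H$. Lebesgue differentiation gives a representative that is jointly measurable in $(H,x)$.)

Let $\mathsf{Lip}_{m,n}$ consist of the measurable functions $f$ such that
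$$
|f(s,H)-f(s',H')|\le (W(s)W(s'))^m\big\{[H-H']+d(s,s')(1+[H]+[H'])\big\}.\tag{2}
$$
Here
$$
[H]=\int\frac{|H(x)-H(x')|}{(V(x)V(x'))^n}\,\nu_{s,s'}(dx,dx'),
$$
for some probability kernel $\nu$ that may depend on $f$. When $N=\infty$, we also allow the larger seminorm $[H]=\|H\|_n$.

**Theorem 4.1 (Geometric ergodicity, uniformly in $N$).** *Assume A1, A2, and either A3 or A3′. Then $T_N$ has a unique invariant probability measure $\Pi_N$. For every $m\ge0$ there are $n,C<\infty$ and $\rho<1$, independent of $N$ and $\vartheta$, such that*
$$
|T_N^tf(s,H)-\Pi_Nf|\le C\,W(s)^C(1+\|H\|_m)\,\rho^t\tag{3}
$$
*for all $t$, all $(s,H)$ and all $f\in\mathsf{Lip}_{m,n}$.*

*Proof.* See Appendix A.

**Remark 4.2.** Theorem 4.5 of Chagneux et al. (2026) is the case $N=\infty$, $V=W=1$, with $d$ discrete. Their bounds $\varepsilon^-\le\psi\le\varepsilon^+$ make both divergences in A2 at most $\log(\varepsilon^+/\varepsilon^-)$. Their moment assumption gives A3′, and their test functions satisfy (2) after division by $3\|\varphi\|_\infty$.

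Their uniform ergodicity gives A1(ii) by the maximal coupling theorem of Goldstein (1979). It states that two copies of a Markov chain can be coupled so that, for every $t$, the probability that they differ at some time $\ge t$ equals the total variation distance between their laws at time $t$.

To see what A2(i) measures, take $q_t=\mathcal N(0,1)$ and $Q_t^\infty(x,\cdot)=\mathcal N(\kappa x,1)$. Then $pD_t(x)=p^2\kappa^2x^2/2$, so A2(i) holds for some $p>1$ exactly when $|\kappa|<1$. This is also the condition for the kernel to forget its starting point. The endpoint cannot be included even when the integral converges.

**Proposition 4.3.** *There is a Gaussian family that satisfies A1, A3, and A2 with $p=1$, where $D_t$ is the Kullback–Leibler divergence, and for which (3) fails with $N=\infty$.*

*Proof.* See Appendix C.

**Existence of the COLBO.** The ELBO also contains initial and terminal terms, which need their own bounds.

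**Assumption A4.** The initial state $S_0$ is fixed. The functions $\ell_0$, $\nabla_\theta\ell_0$, $\log q_t$ and $\nabla_\phi\log q_t$ are bounded by $c(W_tV(x))^k$, with $t=0$ for the first two. Each $\mathcal L_t$ is $C^1$ in $\vartheta$ and may be differentiated under the integral sign, so that $(\mathcal L_t,\nabla\mathcal L_t)=\mathsf E_t^\infty$.

**Theorem 4.4.** *Assume A1–A4. For each $N\le\infty$ and each $\vartheta$, there is a deterministic vector $\mathsf M_N=(\ell_N,\mathcal G_N)$ such that $\mathsf E_t^N/t\to\mathsf M_N$ almost surely. Uniformly in $N$, $\vartheta$, $t\ge0$ and $L\ge1$,*
$$
|\mathbb E\,\mathsf E_t^N-t\mathsf M_N|\le C,\qquad \|\mathsf E_{t+L}^N-\mathsf E_t^N-L\mathsf M_N\|_2\le C\sqrt L.\tag{4}
$$
*The COLBO $\ell=\ell_\infty$ is continuously differentiable, and $\nabla\ell=\mathcal G_\infty$.*

*Proof.* See Appendix B.1.

## 5 Online Monte Carlo approximation

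For finite $N$, the mean field of the algorithm is $\mathcal G_N$. The next result compares it with $\nabla\ell$.

**Theorem 5.1.** *Assume A1–A4. Then $\mathsf M_N\to(\ell,\nabla\ell)$ uniformly in $\vartheta$. Suppose also that $\sup_\vartheta\mathbb E_\pi K_1^\eta<\infty$ for some $\eta\in(0,1]$. Then, for every $\beta\in(0,1]$ with $\beta<\eta(p-1)$, and uniformly in $N$, $\vartheta$ and $t\ge1$,*
$$
|\mathsf M_N-(\ell,\nabla\ell)|\le CN^{-\beta},\qquad \big\|t^{-1}\mathsf E_t^N-(\ell,\nabla\ell)\big\|_2\le C(t^{-1/2}+N^{-\beta}).
$$

*Proof.* See Appendix B.2.

When $\eta=1$ and $p>2$, the bias is $O(1/N)$, as for a single importance sampling step. For $\eta=1$ and $p<2$, the exponent $p-1$ cannot be increased.

**Proposition 5.2.** *For each $p_*\in(1,2]$, there is a Gaussian family that satisfies the assumptions of Theorem 5.1 with $\eta=1$ and every $p\in(1,p_*)$, and for which $|\mathcal G_N-\nabla\ell|\ge N^{-(p_*-1)+o(1)}$.*

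*Proof.* See Appendix C.

## 6 Gaussian variational families

### 6.1 Checking the assumptions

Let $a_t\in\mathbb R^{d_a}$ and $q_t=\mathcal N(\mu_t,\Sigma_t)$, where $\mu_t=\mu^\phi(a_t)$ and $\Sigma_t=\Sigma^\phi(a_t)$. Let
$$
\psi(z,x)=\exp\big(\langle b^\phi(x),z\rangle-\tfrac12z^\top P^\phi(x)z\big),\qquad \Gamma_t(x)=(\Sigma_{t-1}^{-1}+P(x))^{-1}.
$$
This potential is bounded above and away from zero only if $b=0$ and $P=0$. We fix $(X_0,Y_0,a_0)$ and set $\dot a_0=0$.

**Assumption G.** The following hold uniformly in $\vartheta$.

- (i) The data chain satisfies A1(i) with a function $W^0(x,y)$. Started at $(x,y)$, its law at time $t$ is within $c\alpha^tW^0(x,y)^k$ of an invariant law in total variation.
- (ii) The maps $\mathcal A,\mu,\Sigma,b,P,\log\chi,\log m,\log g$ are $C^2$ in $(\vartheta,a,x,z)$. They and their derivatives up to order two are bounded by $c(\omega(y)+|a|+|x|+|z|)^k$, where $1\le\omega(y)\le\inf_xW^0(x,y)$. Also $c^{-1}I\preceq\Sigma\preceq cI$ and $0\preceq P\preceq cI$.
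- (iii) For a fixed norm and some $\kappa_a\in(0,1)$, the map $\mathcal A^\phi(\cdot,y)$ is $\kappa_a$-Lipschitz.
- (iv) For some $\kappa\in[0,1)$, $|\Sigma_{t-1}^{-1/2}\Gamma_t(x)b(x)|\le\kappa|\Sigma_t^{-1/2}x|+c$.

**Proposition 6.1.** *Assumption G implies A1–A4, with $V(x)=1+|x|$ and any $p>1$ such that $p\kappa<1$. Moreover, $\log K_t\le C(1+|\mu_{t-1}|^2+|\mu_t|^2)$.*

*Proof.* See Appendix D.1.

**Neural networks.** If $b$ and $\mu$ are bounded, as for tanh networks with bounded weights, then G(iv) holds with $\kappa=0$. Under the rest of G, the variables $K_t$ are bounded for every $p$, so the bias is $O(1/N)$. Condition G(iii) follows from the spectral norm constraint discussed by Chagneux et al. (2026, Appendix C.2).

**The steady-state Kalman family.** Take a stable transition matrix $F$, an emission matrix $G$, and noise covariances $R_1,R_2\succ0$. The steady-state covariances satisfy
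$$
\Sigma_+=F\Sigma F^\top+R_1,\qquad\Sigma^{-1}=\Sigma_+^{-1}+G^\top R_2^{-1}G.
$$
Here $b(x)=F^\top R_1^{-1}x$ and $P=F^\top R_1^{-1}F$, so $\Gamma b(x)=\Sigma F^\top\Sigma_+^{-1}x$. Choose $\kappa<1$ with $F\Sigma F^\top\preceq\kappa^2\Sigma_+$. Then
$$
|\Sigma^{1/2}F^\top\Sigma_+^{-1}x|^2\le\kappa^2x^\top\Sigma_+^{-1}x\le\kappa^2|\Sigma^{-1/2}x|^2,
$$
which is G(iv). The recursion for the mean has matrix $\Sigma\Sigma_+^{-1}F$. Transposing the same bound shows that this matrix contracts the norm $|\Sigma^{-1/2}a|$.

Thus, for stable linear Gaussian data with nondegenerate noise, G holds near every such parameter. The stationary means $\mu_t$ are Gaussian, so Theorem 5.1 applies with some $\eta>0$.

### 6.2 Learning with moving parameters

Fix $N<\infty$ and $\vartheta_0=\vartheta_1$. At step $t$, compute all new quantities with the parameter $\vartheta_t$, using the stored $a_{t-1}$, $\dot a_{t-1}$, samples and statistics. As in RMCVI, the weights are proportional to $q_{t-1|t}(\xi_t^i,\xi_{t-1}^j)$ divided by the density from which $\xi_{t-1}^j$ was drawn. Then set
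$$
\vartheta_{t+1}=\vartheta_t+\gamma_tJ_t,\qquad J_t=\widehat\nabla\mathcal L_t-\widehat\nabla\mathcal L_{t-1}.
$$

**Theorem 6.2.** *Assume G. Let the deterministic step sizes $\gamma_t>0$ satisfy $\gamma_t\to0$, $\gamma_{t+1}/\gamma_t\to1$ and $\sum_t\gamma_t=\infty$. Let $\mathcal K\subset\mathcal O$ be compact and convex, and let $\Omega_{\mathcal K}$ be the event that all iterates lie in $\mathcal K$. Put $\Delta_N=\sup_{\mathcal K}|\mathcal G_N-\nabla\ell|$. Then*
$$
\lim_{T\to\infty}\mathbb E\bigg[1_{\Omega_{\mathcal K}}\bigg(\frac{\sum_{t=1}^T\gamma_t|\nabla\ell(\vartheta_t)|^2}{\sum_{t=1}^T\gamma_t}-\Delta_N^2\bigg)_+\bigg]=0.
$$
*In particular, $\liminf_t|\nabla\ell(\vartheta_t)|\le\Delta_N$ almost surely on $\Omega_{\mathcal K}$. If $b$ and $\mu$ are bounded, then $\Delta_N\le C/N$.*

*Proof.* See Appendix D.2.

## 7 Conclusion

An integrability condition on the backward kernels gives geometric ergodicity of the exact and sampled recursions at a common rate, and it can be checked for Gaussian families. Our results do not cover backward subsampling or truncated backpropagation. Theorem 6.2 also leaves open when the parameter iterates stay bounded.

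## A Proof of Theorem 4.1

The constants $C$ and $\rho<1$ may change from line to line. They do not depend on $N$, $\vartheta$, time or the initial state. We write $p'=p/(p-1)$ and normalize total variation to lie in $[0,1]$.

The symbols $\mathbb E^\circ$, $\mathbb P^\circ$ and $\|\cdot\|_r^\circ$ denote conditioning on the entire driving trajectory, or on both trajectories when two are coupled. Put $\bar Q_t^N=\mathbb E^\circ Q_t^N$.

Consider nonnegative functions of the driving trajectories, with $S_0=s$. For a stationary start, replace $W(s)$ by $1$ in what follows.

- A family $(A_\iota)$ is *moderate* if for each $r$ there is $C$ with $\sup_\iota\|A_\iota\|_r\le CW(s)^C$.
- A family $(A_{j,t})_{j\le t}$ is *fading* if for each $r$ there are $C$ and $\rho<1$ with $\|A_{j,t}\|_r\le CW(s)^C\rho^{t-j}$.

By A1(i), $(W_t)$ is moderate. The same holds in stationarity: integrate A1(i) for $W^r\wedge M$ against $\pi$, let $t\to\infty$, and then let $M\to\infty$.

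The inequalities of Hölder and Minkowski give the following rules. Both classes are closed under finite sums, products and positive powers. A fading family times a moderate one is fading. If $A$ and $A'$ are fading, then $\sum_jA_{j,t}$ is moderate and $\sum_iA_{j,i}A'_{i,t}$ is fading.

### A.1 One step of importance sampling

Let $q$ be a probability measure, and let $w>0$ satisfy $q(w)=1$. Put $Q=wq$ and $D=(p-1)^{-1}\log q(w^p)$. Let $Q^N$ be the self-normalized estimate of $Q$ from $N$ independent draws $\xi^j\sim q$, with $Q^\infty=Q$. Put $\bar Q^N=\mathbb EQ^N$.

**Lemma A.1.** *The following hold for every $N\le\infty$.*

*(i) For $\Lambda\ge0$ and $r\ge1$,*
$$
\bar Q^N(e^{\Lambda/p'})\le\big(e^Dq(e^\Lambda)\big)^{1/p'},\qquad \|\Lambda\|_{L^r(\bar Q^N)}\le D+\log q(e^\Lambda)+p'r.
$$

*(ii) Let $Q'=w'q$ be a second target, estimated from the same draws. If $\mathrm{KL}(q\|Q)$ and $\mathrm{KL}(q\|Q')$ are at most $K$, then $\mathbb E\|Q^N-Q'^N\|_{\rm TV}\le1-\frac14e^{-4(K+1)}$.*

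*(iii) Let $Q\propto\psi q$ and $Q'\propto\psi q'$ be estimated from independent pairs $(\xi^j,\xi'^j)$, each a maximal coupling of the positive densities $q$ and $q'$. Then*
$$
\mathbb E\|Q^N-Q'^N\|_{\rm TV}\le(\bar Q^N+\bar Q'^N)(|\log(q/q')|).
$$

*Proof.* (i) For finite $N$, symmetry gives $\bar Q^N=g_N(w)q$, where
$$
g_N(y)=\mathbb E\frac{Ny}{y+\sum_{j=2}^Nw(\xi^j)}\le N.
$$
The function $g_N$ is continuous and nondecreasing, and $g_N(y)/y$ is nonincreasing. Since $q(g_N(w))=q(w)$, there is $y_0>0$ with $g_N(y_0)=y_0$. Hence $g_N(y)$ always lies between $y$ and $y_0$. By convexity,
$$
y^p-g_N(y)^p\ge p\,g_N(y)^{p-1}(y-g_N(y))\ge p\,y_0^{p-1}(y-g_N(y)).
$$
Integrating gives $\|g_N(w)\|_{L^p(q)}\le\|w\|_{L^p(q)}=e^{D/p'}$. Hölder's inequality now gives the first bound, also for $N=\infty$. It implies $\bar Q^N(\Lambda>D+\log q(e^\Lambda)+y)\le e^{-y/p'}$ for $y\ge0$, and the second bound follows.

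(ii) We have $q(\log_-w)=\mathrm{KL}(q\|Q)+q(\log_+w)\le K+1$, and likewise for $w'$. With $\delta=e^{-4(K+1)}$, Markov's inequality gives $q(w\wedge w'\ge\delta)\ge1/2$. This settles $N=\infty$.

For finite $N$, on the event $(w\wedge w')(\xi^1)\ge\delta$, both normalized weights of $\xi^1$ are at least $\delta/(\delta+\sum_{j\ge2}(w+w')(\xi^j))$. By symmetry and Jensen's inequality, the expected common mass is at least
$$
\frac N2\cdot\frac{\delta}{\delta+2(N-1)}\ge\frac\delta4.
$$

(iii) On the indices where $\xi^j=\xi'^j$, the two weight vectors are proportional. The distance is therefore at most the sum of the masses they give to the other indices. Given the unprimed draws, index $j$ disagrees with probability $(1-q'/q)_+(\xi^j)\le|\log(q/q')|(\xi^j)$. The symmetric bound holds for the primed draws. For $N=\infty$, use the common part $\psi\,(q\wedge q')$ in the same way. ∎

### A.2 Coupling backward trajectories

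We first show that the driving chain spends most of its time far from large values of $W$, in both time directions.

**Lemma A.2.** *Assume A1(i), and let $\varrho\in(0,1)$. Call $j\in[0,n]$ quiet if $W_i\le R\varrho^{-|i-j|}$ for all $i\in[0,n]$. For $R$ large enough, the probability that more than $n/2$ times in $[0,n]$ are not quiet is at most $CW(s)\rho^n$.*

*Proof.* Let $(\mathcal F_j)$ be the filtration of $S$, and put $F_j=\sum_{i=0}^j\varrho^{j-i}W_i$. By A1(i),
$$
\mathbb E[F_{j+l}\mid\mathcal F_j]\le C+C(1+l)(\alpha\vee\varrho)^lF_j.
$$
Choose $L$ so that, for $l=L$, the right side is at most $C+F_j/2$. Put $U_j=\sum_{l<L}\mathbb E[F_{j+l}\mid\mathcal F_j]$. Then $F_j\le U_j\le CF_j$, and for some $\beta_0\in(0,1)$,
$$
\mathbb E[U_{j+1}\mid\mathcal F_j]\le U_j-F_j/2+C_0\le\beta_0U_j+C_0.
$$
With $\beta_1=(1+\beta_0)/2$, this implies
$$
\mathbb E[U_{j+1}+R\mid\mathcal F_j]\le(1+C_0/R)\,\beta_1^{1\{U_j>R\}}(U_j+R).
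$$
Let $\mathcal J=\{0\le j\le2n:U_j>R\}$. Iteration and Markov's inequality give
$$
\mathbb P(|\mathcal J|>n/6)\le\beta_1^{n/6}(1+C_0/R)^{2n+1}(1+U_0/R).
$$
For large $R$ this is at most $CW(s)\rho^n$.

If $j$ is not quiet, some $i\in[0,n]$ has $W_i\varrho^{l}>R$ with $l=|i-j|$. Then $[i,i+l]\subset\mathcal J$. So $j$ is within distance $l$ of a maximal interval of $\mathcal J$ that has more than $l$ elements. There are at most $3|\mathcal J|$ such times. ∎

Given the driving chain and the samples, start $(\mathbb X_t,\mathbb X'_t)=(x,x')$. For $i=t,t-1,\dots,1$, draw $(\mathbb X_{i-1},\mathbb X'_{i-1})$ from the maximal coupling of $Q_i^N(\mathbb X_i,\cdot)$ and $Q_i^N(\mathbb X'_i,\cdot)$.

The pair at time $i$ uses only the samples $\xi_i,\dots,\xi_{t-1}$. Under $\mathbb P^\circ$ it is therefore independent of all earlier samples. In particular, the pair is Markov under $\mathbb P^\circ$, and each coordinate moves with the kernels $\bar Q_i^N$. Set $D_0=0$ and $B_0=W_0$.

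**Lemma A.3.** *Assume A1 and A2. For each $r$ there are a moderate family $A$ and a fading family $A'$ such that*

- *(i) $\|D_j(\mathbb X_j)+V(\mathbb X_j)\|_r^\circ\le A_{j,t}V(x)^k$;*
- *(ii) $\mathbb P^\circ(\mathbb X_j\ne\mathbb X'_j)\le A'_{j,t}(V(x)V(x'))^k$.*

*Proof.* Put $\delta=(1-1/p)/2$, $\lambda=1/p+\delta<1$ and $\Lambda_i=D_i+\delta V$. Apply Lemma A.1(i) to $pD_{i-1}$ and to $V$. By A2,
$$
\|\Lambda_{i-1}\|_{L^r(\bar Q_i^N(x,\cdot))}\le\lambda\Lambda_i(x)+b_i,\qquad b_i=C_rB_{i-1}^k.\tag{5}
$$
Iterating (5) with Minkowski's inequality, and using $\Lambda_t(x)\le C(B_tV(x))^k$, proves (i).

For (ii), take $r=1$ and $\lambda_1=\sqrt\lambda$. Define
$$
M_t=\Lambda_t(x)+\Lambda_t(x'),\qquad M_{i-1}=\lambda_1M_i+2b_i/\lambda_1.
$$
Apply Lemma A.2 on the window $[j,t]$, with $\varrho^k>\lambda_1$. At a quiet time $i>j$, summing a geometric series gives $B_i\le R_1$ and $M_i\le\lambda_1^{t-i}M_t+R_1$, for a constant $R_1$. Call such a time *good* if also $\lambda_1^{t-i}M_t\le1$. At good times, $M_i\le R_2/2$, where $R_2=2(R_1+1)$.

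Let $L_i=\Lambda_i(\mathbb X_i)+\Lambda_i(\mathbb X'_i)$. If $i$ is good and $L_i\le R_2$, then A2(ii) bounds both reverse divergences by a constant. By Lemma A.1(ii), the coordinates then agree at time $i-1$ with probability at least $2\epsilon$, for a constant $\epsilon>0$. We may assume $\epsilon\le\min(1/2,1-\lambda_1)$.

Put $p_i=\mathbb P^\circ(\mathbb X_i\ne\mathbb X'_i)$ and $n_i=\mathbb E^\circ[L_i;\mathbb X_i\ne\mathbb X'_i]$. At every time,
$$
p_{i-1}\le p_i,\qquad n_{i-1}\le\lambda n_i+2b_ip_i.
$$
At good times, Markov's inequality also gives $p_{i-1}\le(1-2\epsilon)p_i+2\epsilon n_i/R_2$.

Let $\bar p_i=(1-\epsilon)^{\#\{\text{good times in }(i,t]\}}$. We show by backward induction that $p_i\le\bar p_i$ and $n_i\le M_i\bar p_i$. Both hold at $i=t$. If $i$ is good, the induction hypothesis gives $p_{i-1}\le(1-\epsilon)\bar p_i=\bar p_{i-1}$. Otherwise $p_{i-1}\le\bar p_i=\bar p_{i-1}$. In both cases,
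$$
n_{i-1}\le(\lambda M_i+2b_i)\bar p_i=\lambda_1M_{i-1}\bar p_i\le M_{i-1}\bar p_{i-1}.
$$

Let $\mathcal B_{j,t}$ be the exceptional event of Lemma A.2. Outside it, at least $(t-j)/2$ times in $(j,t]$ are quiet. At most $n_0$ of them fail to be good, where $n_0$ is the least nonnegative integer with $\lambda_1^{n_0}M_t\le1$. Since $(1-\epsilon)^{-n_0}\le\lambda_1^{-n_0}\le(1+M_t)/\lambda_1$,
$$
p_j\le1_{\mathcal B_{j,t}}+(1-\epsilon)^{(t-j)/2}(1+M_t)/\lambda_1.
$$
Finally, $\mathbb P(\mathcal B_{j,t})\le C\rho^{t-j}\mathbb EW_j$ and $M_t\le C(B_tV(x)V(x'))^k$. This proves (ii). ∎

### A.3 Contraction of the recursions

A random function is *$j$-adapted* if it depends only on the driving trajectories and on the samples at times before $j$. We write $\langle G\rangle_{r,m}\le A$ to mean that
$$
\|G(x)-G(x')\|_r^\circ\le A\,(V(x)V(x'))^m\quad\text{for all }x,x'.
$$
Below, $n$ is an exponent that depends only on $m$ and $k$. It is increased finitely many times, and never in an induction over time.

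Write $\Psi_t(H)=\mathsf L_tH+\Psi_t(0)$, where
$$
\mathsf L_t(h,u,v)=(Q_t^Nh,\ Q_t^Nu+\mathsf C_th,\ Q_t^Nv),\qquad \mathsf C_th(x)=\operatorname{Cov}_{Q_t^N(x,\cdot)}(\sigma_t(x,\cdot),h).
$$
Put $Q_{t,j}=Q_t^N\cdots Q_{j+1}^N$ and $\mathsf L_{t,j}=\mathsf L_t\cdots\mathsf L_{j+1}$. Then
$$
\mathsf L_{t,j}(h,u,v)=\Big(Q_{t,j}h,\ \ Q_{t,j}u+\sum_{i=j+1}^tQ_{t,i}\mathsf C_iQ_{i-1,j}h,\ \ Q_{t,j}v\Big).\tag{6}
$$

**Lemma A.4.** *Under the assumptions of Theorem 4.1, let $G$ be $j$-adapted with $\langle G\rangle_{2r,m}\le A'$. There are a moderate family $(A_j)$ and a fading family $(A_{j,t})$, not depending on $G$, such that*

- *(i) $\|\Psi_{j+1}(0)(x)\|_r^\circ\le A_jV(x)^n$, and $\|\mathsf L_{j+1}G(x)\|_r^\circ\le A_jA'V(x)^n$ if $G(0)=0$;*
- *(ii) $\langle\mathsf L_{t,j}G\rangle_{r,n}\le A_{j,t}A'$.*

*Proof.* (i) Draw $\zeta_1,\zeta_2$ independently from $Q_{j+1}^N(x,\cdot)$, given the samples. Under $\mathbb P^\circ$, the pair is independent of $G$, and Lemma A.3(i) bounds all moments of $V(\zeta_1)$ and $V(\zeta_2)$. Moreover,
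$$
\operatorname{Cov}_{Q_{j+1}^N(x,\cdot)}(f,g)=\mathbb E^\circ[f(\zeta_1)(g(\zeta_1)-g(\zeta_2))\mid\text{samples}].\tag{7}
$$
Under A3, the claims follow from A3(i) and the inequalities of Jensen and Hölder. Under A3′ there are no samples, so all the norms $\|\cdot\|^\circ_r$ of these functions coincide, and Cauchy–Schwarz under $Q_{j+1}^\infty(x,\cdot)$ suffices.

(ii) Let $g$ be $j$-adapted with $\langle g\rangle_{r,m}\le A'$. Under $\mathbb P^\circ$ it is independent of $(\mathbb X_j,\mathbb X'_j)$. By the inequalities of Jensen and Cauchy–Schwarz,
$$
\begin{aligned}
\|Q_{t,j}g(x)-Q_{t,j}g(x')\|_r^\circ&\le\|g(\mathbb X_j)-g(\mathbb X'_j)\|_r^\circ\\
&\le A'\,\|(V(\mathbb X_j)V(\mathbb X'_j))^m\|_{2r}^\circ\ \mathbb P^\circ(\mathbb X_j\ne\mathbb X'_j)^{1/(2r)}.
\end{aligned}
$$
By Lemma A.3, $\langle Q_{t,j}g\rangle_{r,n}$ is at most $A'$ times a fading family.

For each summand in (6), apply this bound to $Q_{i-1,j}$ with exponent $2r$. Then apply (i) to $\mathsf C_i$, which annihilates constants, and apply the bound again to $Q_{t,i}$. The sum over $i$ is a convolution of fading families with a moderate factor, so it is fading. ∎

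*Proof of Theorem 4.1.*

**Step 1: a stationary solution.** Take a two-sided stationary driving chain $S^\star$ with its samples. Stars mark the associated objects. Define, modulo constants,
$$
H_t^\star=\sum_{j\le t}\mathsf L_{t,j}^\star\Psi_j^\star(0),
$$
where each term is normalized to vanish at $0$. By Lemma A.4, the series converges absolutely almost surely at each fixed point, and $\langle H_t^\star\rangle_{r,n}$ is moderate for every $r$.

For $N=\infty$, it converges almost surely in $\|\cdot\|_n$. Lemma A.4(i) then gives $H_t^\star=\Psi_t^\star(H_{t-1}^\star)$ modulo constants.

For $N<\infty$, the series for $H_{t-1}^\star$ converges almost surely at the $N$ sample points of time $t-1$, because these are conditionally independent of it. The map $\Psi_t^\star$ uses only these values, and it sends partial sums to partial sums modulo constants. So the series for $H_t^\star$ converges everywhere, its limit lies in $\mathsf H$ by A3(i), and the same recursion holds.

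The law $\Pi_N$ of $(S_0^\star,H_0^\star)$ is therefore invariant.

**Step 2: the local error.** Start $Z$ at $(s,H_0)$. Couple $S$ with $S^\star$ as in A1(ii), and extend $S^\star$ to negative times. Given both trajectories, couple each pair of sample points maximally, independently over indices and times. Put
$$
\delta_j=d(S_{j-1},S_{j-1}^\star)\vee d(S_j,S_j^\star),\qquad e_j=\Psi_j(H_{j-1}^\star)-\Psi_j^\star(H_{j-1}^\star).
$$
The function $e_j$ is $j$-adapted. We claim that, for a moderate family $(A_j)$,
$$
\|e_j(x)\|_r^\circ\le\delta_j^{1/(2r)}A_jV(x)^n.\tag{8}
$$
If $\delta_j=1$, apply Lemma A.4(i) to each of the two terms. Under A3′, the only other case is $\delta_j=0$, and then $e_j=0$.

It remains to treat $\delta_j<1$ under A3. Given the samples, draw $(\zeta_1,\zeta_1^\star)$ and $(\zeta_2,\zeta_2^\star)$ independently from the maximal coupling of $Q_j^N(x,\cdot)$ and $Q_j^{\star N}(x,\cdot)$. By (7), $e_j(x)$ is the mean, given the samples, of a difference $\Phi(\zeta_1,\zeta_2)-\Phi^\star(\zeta_1^\star,\zeta_2^\star)$. Here $\Phi$ is a fixed polynomial of degree two in the values of $H_{j-1}^\star,\ell_j,\sigma_j,\nabla_\theta\ell_j$, and $\Phi^\star$ uses their starred versions.

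Both terms have $\|\cdot\|_{2r}^\circ$ norm at most $A_jV(x)^n$. By Lemma A.1(iii) and A3(ii), the probability that one of the pairs disagrees is at most $\delta_jA_jV(x)^n$. On the event that both pairs agree, A3(ii) bounds the $\|\cdot\|_r^\circ$ norm of the difference by $\delta_jA_jV(x)^n$. Cauchy–Schwarz on the disagreement event now gives (8).

**Step 3: convergence.** Modulo constants,
$$
H_t-H_t^\star=\mathsf L_{t,0}(H_0-H_0^\star)+\sum_{j=1}^t\mathsf L_{t,j}e_j.
$$
Since $\delta_j\le1$, A1(ii) shows that $\delta_j$ is fading as a family indexed by $(0,j)$. Lemma A.4(ii) and (8) give, for every $r$,
$$
\langle H_t-H_t^\star\rangle_{r,n}\le A_{0,t}(1+\|H_0\|_m),\qquad A\text{ fading}.\tag{9}
$$
In particular, $\langle H_t\rangle_{r,n}$ is at most $1+\|H_0\|_m$ times a moderate family.

By Fubini's theorem, $\langle G\rangle_{1,n}\le A$ implies $\mathbb E^\circ[G]\le A$ for the seminorm in (2). For $N=\infty$ it also implies $\|G\|_n\le A$. Apply (2) to $f(Z_t)-f(Z_t^\star)$ and take $\mathbb E^\circ$. Then (9), A1 and Hölder's inequality give (3). Integrability of $f(Z_t)$ and $f(Z_t^\star)$ follows from (2) by comparison with $(s,0)$.

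**Step 4: uniqueness.** Let $f$ be a bounded Lipschitz function of $s$ and of finitely many of the integrals that generate the σ-field of $\mathsf H$. For all $m,n$, a positive multiple of $f$ belongs to $\mathsf{Lip}_{m,n}$. Hence $T_N^tf\to\Pi_Nf$ pointwise. By dominated convergence, every invariant law agrees with $\Pi_N$ on these functions, and they determine the measure. ∎

## B Proofs of Theorems 4.4 and 5.1

### B.1 Proof of Theorem 4.4

Let $I_t=H_t(0)-H_{t-1}(0)=\Psi_t(H_{t-1}-H_{t-1}(0))(0)$. The last expression also defines a stationary sequence $I_t^\star$. We have $I_t-I_t^\star=\mathsf L_tG(0)+e_t(0)$, where $G=H_{t-1}-H_{t-1}^\star$ is normalized to vanish at $0$. By Lemma A.4(i), (8) and (9),
$$
\|I_t-I_t^\star\|_2\le CW(s)^C(1+\|H_0\|_m)\rho^t.\tag{10}
$$

By A1(ii), $\pi$ is the only invariant law of $S$, so $S^\star$ is ergodic. The samples can be generated from an independent i.i.d. sequence, and adjoining such a sequence preserves ergodicity. Put $\mathsf M_N=\mathbb EI_0^\star$. Birkhoff's theorem and (10) give $H_t(0)/t\to\mathsf M_N$ almost surely, and $|\mathbb EH_t(0)-t\mathsf M_N|\le C$.

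Next let $\tilde I_t$ be computed from $S^\star$ and its samples, starting from the zero function at time $0$. Lemma A.4 gives $\|I_t^\star-\tilde I_t\|_2\le C\rho^t$. Let $\mathcal F$ be generated by $(S_j^\star)_{j\le0}$ and the samples at negative times. By the Markov property and (10),
$$
|\mathbb E[\tilde I_t\mid\mathcal F]-\mathsf M_N|\le CW(S_0^\star)^C\rho^t.
$$
Since $I_0^\star$ is $\mathcal F$-measurable, $|\operatorname{Cov}(I_0^\star,I_t^\star)|\le C\rho^t$. With (10), this gives the second bound in (4) for $H_t(0)$.

Given $S$, the sample $\xi_t$ is independent of $H_t$. Hence A2(ii), A4 and the moment bounds on $\langle H_t\rangle_{r,n}$ give $\sup_t\|\mathsf E_t^N-H_t(0)\|_2\le C$. By the Borel–Cantelli lemma, this difference is $o(t)$ almost surely. The almost sure limit and both bounds therefore carry over to $\mathsf E_t^N$.

Finally, $\nabla\mathcal L_t$ is continuous in $\vartheta$ and, for fixed $t$, bounded in $L^2$ uniformly in $\vartheta$. So $\mathbb E\nabla\mathcal L_t$ is continuous, and by Fubini's theorem it is the gradient of $\mathbb E\mathcal L_t$. By (4), $\mathbb E\mathcal L_t/t$ and its gradient converge uniformly to $\ell_\infty$ and $\mathcal G_\infty$. Thus $\ell_\infty$ is $C^1$ with gradient $\mathcal G_\infty$. ∎

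### B.2 Proof of Theorem 5.1

We begin with a one-step bound, in the notation of Appendix A.1.

**Lemma B.1.** *Let $0<\beta\le1$ and $\beta<p-1$. Put $\epsilon=1\wedge(e^D/N)$. There are $r$ and $C$, depending only on $p$ and $\beta$, such that*
$$
|\mathbb EQ^Nf-Qf|\le CM\epsilon^\beta,\qquad\mathbb E|Q^Nf-Qf|^2\le CM^2\epsilon^\beta,
$$
*where $M=\|f\|_{L^r(Q)}+\|f\|_{L^r(\bar Q^N)}$.*

*Proof.* Put $\tau=\beta/(p-1)$ and $r=2/(1-\tau)$. We may assume $Qf=0$, $M\le1$ and $\epsilon<1$. Since $Q((w/N)^{p-1})=\epsilon^{p-1}$, Hölder's inequality gives
$$
Q\big((1+|f|)^2(w/N)^\beta\big)\le4\epsilon^\beta.
$$
Let $w_*=w1\{w\le N\}$, $A=N^{-1}\sum_j(w_*f)(\xi^j)$ and $B=N^{-1}\sum_jw_*(\xi^j)$. Then $\mathbb EA=-Q(f;w>N)$ and $\operatorname{Var}A\le Q(f^2w_*/N)$, with similar formulas for $B-1$. Both $1\{w>N\}$ and $w_*/N$ are at most $(w/N)^\beta$. Therefore
$$
|\mathbb EA|+\mathbb EA^2+\mathbb E(1-B)^2\le C\epsilon^\beta.\tag{11}
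$$

Let $\mathcal E$ be the event that all $w(\xi^j)\le N$ and that their average is at least $1/2$. The first requirement fails with probability at most $Nq(w>N)\le\epsilon^{p-1}$. For $y=4^{1/(p-1)}e^D$ we have $q(w\wedge y)\ge3/4$. By Chernoff's bound, the second requirement fails with probability at most $e^{-N/(24y)}$. Thus $\mathbb P(\mathcal E^c)\le C\epsilon^{p-1}$.

On $\mathcal E$, $Q^Nf=A/B$, so $|Q^Nf|\le2|A|$ and $|Q^Nf-A|\le2|A||1-B|$. By Jensen's inequality, $\|Q^Nf\|_r\le1$. Hence
$$
\mathbb E[|Q^Nf|+|Q^Nf|^2;\mathcal E^c]\le2\,\mathbb P(\mathcal E^c)^\tau\le C\epsilon^\beta.
$$
Cauchy–Schwarz also gives $\mathbb E[|A|;\mathcal E^c]\le C\epsilon^\beta$. These bounds and (11) prove the lemma. ∎

*Proof of Theorem 5.1.* Run the recursions $H^N$ and $H^\infty$ from zero on the same stationary driving chain. With $\mathsf L$ referring to sample size $N$,
$$
H_t^N-H_t^\infty=\sum_{j=1}^t\mathsf L_{t,j}e_j,\qquad e_j=\Psi_j^N(H_{j-1}^\infty)-\Psi_j^\infty(H_{j-1}^\infty).
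$$
The function $e_j$ uses only $\xi_{j-1}$, and $\mathsf L_{t,j}$ uses only later samples. In taking expectations we may therefore replace $e_j$ by $\bar e_j=\mathbb E^\circ e_j$.

For $f,g$ centred under $Q$,
$$
\operatorname{Cov}_{Q^N}(f,g)-\operatorname{Cov}_Q(f,g)=(Q^N-Q)(fg)-Q^Nf\,Q^Ng.
$$
Lemma B.1 thus applies to all three components of $\bar e_j$. For a moderate family $(A_j)$, it gives
$$
|\bar e_j(x)|\le A_jV(x)^n\,\epsilon_j(x)^\beta,\qquad\epsilon_j=1\wedge(e^{D_j}/N).
$$

Integrate (6) against $q_t$, and start the backward chain from $\mathbb X_t\sim q_t$. The terms $q_tQ_{t,j}\bar e_j$ have mean $\mathbb E\bar e_j(\mathbb X_j)$. By (7), the remaining terms have mean
$$
\mathbb E\big[\sigma_i(\mathbb X_i,\mathbb X_{i-1})\{\bar e_j^h(\mathbb X_j)-\bar e_j^h(\mathbb X'_j)\}\big],\qquad j<i\le t,
$$
where $\bar e_j^h$ is the first component of $\bar e_j$. Here $\mathbb X'$ equals $\mathbb X$ down to time $i$, takes one step that is independent given the samples, and is then maximally coupled with $\mathbb X$.

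Both trajectories have the same conditional law given $S$. Lemma A.3 gives $\mathbb P(\mathbb X_j\ne\mathbb X'_j)\le C\rho^{i-j}$, and it bounds all moments of the polynomial factors. Hölder's inequality and summation over $i$ and $j$ give, for each $\varsigma>1$,
$$
|\mathbb E\,q_t(H_t^N-H_t^\infty)|\le C_\varsigma\,t\max_{1\le j\le t}\|\epsilon_j(\mathbb X_j)^\beta\|_\varsigma.\tag{12}
$$
By (9) and (10), integrated against $\pi$, the left side divided by $t$ tends to $|\mathsf M_N-\mathsf M_\infty|$. Since $\mathbb ED_j(\mathbb X_j)\le C$, the maximum tends to zero as $N\to\infty$, uniformly in $t$ and $\vartheta$. This proves the first claim.

For the rate, let $U_j=e^{(p-1)D_j}$. Lemma A.1(i) with $\Lambda=pD_{j-1}$ gives $\bar Q_j^NU_{j-1}\le U_j^{1/p}K_{j-1}^{1/p'}$ for $j\ge2$. By the inequalities of Jensen and Hölder,
$$
\mathbb EU_{j-1}(\mathbb X_{j-1})^\eta\le\big(\mathbb EU_j(\mathbb X_j)^\eta\big)^{1/p}\big(\mathbb E_\pi K_1^\eta\big)^{1/p'}.
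$$
Also $q_t(U_t)\le K_t$. Backward induction gives $\mathbb EU_j(\mathbb X_j)^\eta\le\mathbb E_\pi K_1^\eta$ for all $j\ge1$. With $\varsigma=\eta(p-1)/\beta>1$, the maximum in (12) is at most $CN^{-\beta}$. The $L^2$ bound follows from (4). ∎

## C Proofs of Propositions 4.3 and 5.2

In both examples, $S_t=(X_t,Y_t)$ is i.i.d. standard Gaussian, $d$ is discrete, $W=1+|y|$ and $V=1+|x|$. We take $q_t=\mathcal N(0,1)$, $m^\theta(z,\cdot)=\mathcal N(0,1/\theta)$ with $\theta\in(1,2)$, and $g(x,\cdot)=\mathcal N(x,1)$. Nothing depends on $\phi$. Assumptions A1, A3 and A4 are immediate for the potentials below. Write $Q=Q_t^\infty$.

*Proof of Proposition 4.3.* Let $\psi(z,x)=e^{b(x)z}$, with $b(x)=x\big(1-(2+x^2)^{-3/4}\big)$. Then $Q(x,\cdot)=\mathcal N(b(x),1)$, and both Kullback–Leibler divergences equal $b(x)^2/2$. Since $x^2-b(x)^2\sim2|x|^{1/2}$, A2 holds with $p=1$.

Let $\varphi$ be the standard Gaussian density. The operator $Q$ preserves odd functions. It acts on their restrictions to $(0,\infty)$ through the positive kernel
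$$
\mathsf k(x,z)=\varphi(z-b(x))-\varphi(z+b(x)).
$$
Fix $\epsilon\in(0,1)$ and choose $A$ with $\int_{-A}^A\varphi\ge1-\epsilon$. Since $b(x)-x\to0$, there is $x_0>A$ such that $\mathsf k(x,x+y)\ge(1-\epsilon)\varphi(y)$ for $x\ge x_0$ and $|y|\le A$. For the convex function $f_0(z)=(z-x_0)_+$, Jensen's inequality gives $\mathsf kf_0\ge(1-\epsilon)^2f_0$.

Take $h(x)=x$, which dominates $f_0$ on $(0,\infty)$. Then
$$
Q^th(1)\ge(1-\epsilon)^{2(t-1)}\,\mathsf kf_0(1),\qquad\mathsf kf_0(1)>0.
$$
As $\epsilon$ is arbitrary, $Q^th(1)$ is not $O(\rho^t)$ for any $\rho<1$.

The function $f(s,H)=4^{-n}(h(1)-h(-1))$ belongs to $\mathsf{Lip}_{1,n}$. Its expectations at time $t$ from the initial functions $h_0(x)=x$ and $h_0=0$ differ by $2\cdot4^{-n}Q^th(1)$. This contradicts (3) for every $n$. ∎

*Proof of Proposition 5.2.* Let $\psi(z,x)=e^{z^2/(2p_*)}$. Then $Q=\mathcal N(0,p_*/(p_*-1))$ does not depend on $x$, and $D_t$ is a finite constant for each $p<p_*$.

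Since $\nabla_\theta\ell_t=1/(2\theta)-x^2/2$, the $\theta$-component of $\mathcal G_N-\mathcal G_\infty$ is $\frac12(Q-\bar Q^N)(z^2)$. Use $g_N$ and $y_0\le N$ from the proof of Lemma A.1. Since $z^2-2p_*\log w$ is constant, this component equals
$$
p_*\,q\big((w-g_N(w))\log(w/y_0)\big).
$$
The integrand is nonnegative, and it is at least $\frac12w\log2$ on $\{w\ge2N\}$. The Gaussian tail estimate $Q(w\ge2N)=N^{-(p_*-1)+o(1)}$ completes the proof. ∎

## D Proofs for Section 6

### D.1 Proof of Proposition 6.1

**A1.** Take $S_t=(X_t,Y_t,a_t,\dot a_t)$ and $W=((W^0)^k+|a|)^k+|\dot a|$. Let $d(s,s')=1$ if the data coordinates differ, and $d(s,s')=1\wedge|s-s'|$ otherwise. The chain rule gives $\dot a_t=(\partial_a\mathcal A)\dot a_{t-1}+\partial_\phi\mathcal A$. In the norm of G(iii),
$$
|a_t|\le\kappa_a|a_{t-1}|+C\omega(Y_t)^k,\qquad|\dot a_t|\le\kappa_a|\dot a_{t-1}|+C(\omega(Y_t)+|a_{t-1}|)^k.
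$$
Iteration and Minkowski's inequality give A1(i), with a larger $\alpha<1$. On two-sided stationary data, the backward iterates of these contractions converge, which defines $S^\star$.

Couple the two data chains by Goldstein's theorem. They agree from time $\lfloor t/2\rfloor$ onward, except with probability $C\alpha^{t/2}W(s)^k$. After that time, $a-a^\star$ contracts by $\kappa_a$ at each step. So does $\dot a-\dot a^\star$, up to a polynomial factor times $|a-a^\star|$. On this event, $d(S_t,S_t^\star)$ is therefore at most $(1+t)\kappa_a^{t/2}$ times a moderate variable. This proves A1(ii), after enlarging the constants.

**A2.** We have $Q_t^\infty(x,\cdot)=\mathcal N(\mu_{t-1}+\upsilon,\Gamma)$, where $\Gamma=\Gamma_t(x)$ and $\upsilon=\Gamma(b(x)-P(x)\mu_{t-1})$. Put $\Sigma_{(p)}=p\Sigma_{t-1}-(p-1)\Gamma\succeq\Sigma_{t-1}$. Gaussian integration gives
$$
D_t(x)=\frac p2\upsilon^\top\Sigma_{(p)}^{-1}\upsilon+\frac1{2(p-1)}\log\frac{(\det\Sigma_{t-1})^p}{(\det\Gamma)^{p-1}\det\Sigma_{(p)}}\le\frac p2|\Sigma_{t-1}^{-1/2}\upsilon|^2+C.
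$$
Choose $\kappa_1\in(p^2\kappa^2,1)$. By G(iv) and Young's inequality,
$$
pD_t(x)\le\frac{\kappa_1}2|\Sigma_t^{-1/2}(x-\mu_t)|^2+C(1+|\mu_{t-1}|^2+|\mu_t|^2).
$$
Integrating its exponential against $q_t$ proves the bound on $\log K_t$. The reverse divergence is at most $C(1+|\upsilon|^2)$, and $\log q_t(e^V)\le C+|\mu_t|$. This gives A2.

**A3 and A4.** By G(ii), $\log q_{t-1}$ and $\log q_{t-1|t}$ are $C^2$ in $(\phi,a_{t-1})$, with derivatives of polynomial growth. The scores are affine in $\dot a_{t-1}$. This gives the growth bounds. If $\delta_t<1$, the data coordinates agree, and the mean value theorem gives A3(ii).

Finally, consider a function that is $C^1$ in $\vartheta$ and, with its gradient, has polynomial growth in the latent variables, locally uniformly in $\vartheta$. Integration against one of these Gaussian kernels preserves this property, and dominated convergence allows differentiation under the integral. Induction on $t$ gives the rest of A4. ∎

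### D.2 Proof of Theorem 6.2

In this proof, constants may depend on $N$. Write $\xi_t^i=\mu_t+\Sigma_t^{1/2}\varepsilon_t^i$, with independent standard Gaussian $\varepsilon_t^i$. Moderate and fading families are now functions of the chain $(X_t,Y_t,\varepsilon_t)$. This chain satisfies A1(i) with $\tilde W=W^0+|\varepsilon|$.

**Step 1: dependence on past parameters.** Run the recursions along an arbitrary sequence $\boldsymbol\vartheta$ in $\mathcal K$. Call a process $\zeta_t[\boldsymbol\vartheta]$ *regular* if, simultaneously for all sequences,
$$
|\zeta_t[\boldsymbol\vartheta]|\le A_t,\qquad|\zeta_t[\boldsymbol\vartheta]-\zeta_t[\boldsymbol\vartheta']|\le\sum_{j\le t}A_{j,t}|\vartheta_j-\vartheta'_j|,
$$
with $(A_t)$ moderate and $(A_{j,t})$ fading. We show that $J_t$ is regular, using two rules.

- (a) Consider a $C^1$ function of the parameters and of regular processes at times $t-1$ and $t$. If it and its derivative are polynomially bounded in these arguments and in $\tilde W_t$, it is regular by the mean value theorem.
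- (b) Let $\zeta_t=M_t\zeta_{t-1}+r_t$, with $M$, $r$ and the initial value regular. Suppose $\|M_t\cdots M_{j+1}\|$ is bounded by a fading family, uniformly over sequences. Then $\zeta$ is regular. To see this, unroll the recursion for $\zeta$, and then the one for $\zeta-\zeta'$, whose forcing term is $(M_t-M'_t)\zeta'_{t-1}+r_t-r'_t$.

Let $F_t=\sum_{i\le t}\kappa_a^{t-i}\tilde W_i^k$. By G(ii) and G(iii), $|a_t|\le CF_t$ and
$$
|a_t-a'_t|\le\kappa_a|a_{t-1}-a'_{t-1}|+CF_t^C|\vartheta_t-\vartheta'_t|.
$$
So $a_t$ is regular. Then $\dot a_t$ is regular by (b), and $\xi_t$ by (a). The unnormalized log-weights are regular and bounded by $CF_t^C$. Hence the matrix $\bar w_t$ of normalized weights is regular, and its entries are at least $N^{-1}e^{-CF_t^C}$. On $\mathbb R^N$ modulo constants, it therefore contracts oscillations by the factor $1-e^{-CF_t^C}$.

Apply Lemma A.2 to $\tilde W$ on $[j,t]$, with $\varrho^k>\kappa_a$. At a quiet time $i$, $F_i\le\kappa_a^{i-j}F_j+C$. Outside an event of probability $C\rho^{t-j}$, we have $\kappa_a^{(t-j)/4}F_j\le1$, and at least $(t-j)/4$ quiet times lie in the last three quarters of the window. At these times $F_i\le C$. So the product of the contraction factors over $(j,t]$ is fading.

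Rule (b) now applies modulo constants, first to $(h_t(\xi_t^i))_i$ and then to the vectors for $u_t$ and $v_t$. The increment $J_t$ depends on the stored vectors only modulo constants. By (a), it is regular.

**Step 2: averaging.** Let $J_t[\vartheta]$ correspond to the constant sequence $\vartheta$. Its Lipschitz constant on $\mathcal K$ is moderate, so $\mathcal G_N$ is Lipschitz by (4). Applying (4) on a finite net of $\mathcal K$, and then refining the net, gives
$$
\epsilon(L):=\sup_{t\ge1}\mathbb E\sup_{\vartheta\in\mathcal K}\Big|\frac1L\sum_{l=0}^{L-1}J_{t+l}[\vartheta]-\mathcal G_N(\vartheta)\Big|\longrightarrow0\qquad(L\to\infty).
$$
On $\Omega_{\mathcal K}$ we have $|\vartheta_{j+1}-\vartheta_j|\le\gamma_jA_j$. For fixed $l$, regularity therefore gives
$$
\mathbb E\big[1_{\Omega_{\mathcal K}}|J_{t+l}-J_{t+l}[\vartheta_t]|\big]\le C\sum_{j\le t+l}\rho^{t+l-j}\,|t-j|\sup_{i\ge j\wedge t}\gamma_i\longrightarrow0\qquad(t\to\infty).
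$$
Since $\nabla\ell$ is uniformly continuous on $\mathcal K$ and $\gamma_{t+l}/\gamma_t\to1$, it follows that on $\Omega_{\mathcal K}$,
$$
\ell(\vartheta_{t+L})-\ell(\vartheta_t)=L\gamma_t\big\{\langle\nabla\ell,\mathcal G_N\rangle(\vartheta_t)+r_{t,L}\big\},\qquad\limsup_{t\to\infty}\mathbb E[1_{\Omega_{\mathcal K}}|r_{t,L}|]\le C\epsilon(L).
$$

Sum over $1\le t\le T$. The left side is bounded in absolute value by $2L\sup_{\mathcal K}|\ell|$. Divide by $L\sum_{t\le T}\gamma_t$, let $T\to\infty$, and then let $L\to\infty$. The $\gamma$-weighted average of $\langle\nabla\ell,\mathcal G_N\rangle(\vartheta_t)$ tends to zero in $L^1$ on $\Omega_{\mathcal K}$.

The first claim now follows from
$$
|\nabla\ell|^2\le2\langle\nabla\ell,\mathcal G_N\rangle+|\mathcal G_N-\nabla\ell|^2.
$$
Passing to an almost surely convergent subsequence gives the bound on the lower limit. The bound $\Delta_N\le C/N$ follows from Proposition 6.1 and Theorem 5.1, with $\kappa=0$, $p=3$ and $\eta=\beta=1$. ∎
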